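# Optimal Boundary Conditions for Tridiagonal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real tridiagonal matrices of size $n+1$, $n\ge5$, whose interior rows are $(1,0,1)$ and whose first and last rows are free. We ask how far to the left these boundary conditions can push the leading eigenvalue. The minimum of its real part is the largest real zero of the Wronskian of five consecutive Chebyshev polynomials. It equals $2-\kappa^2n^{-2}+O(n^{-4})$ with $\kappa^2\approx36.28$, where Dirichlet conditions give $\pi^2$. Exactly two matrices attain it. They are mirror images of each other, and their leading eigenvalue forms a Jordan block of size five.

We also find the exact minimum for real, separated boundary conditions with any number $\ell\le n-3$ of boundary variables. The corresponding constant $\kappa_\ell$ is asymptotic to $2\ell$ times the Laplace limit $0.6627\ldots$. As an application, $\kappa_\ell^2$ is the best decay rate of the heat equation on $[0,1]$ under real, separated dynamic boundary conditions of total order $\ell$.

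## 1. Introduction

Let $b_0,b_1,c_{-1},c_0$ be real, and let $A$ be the matrix of size $n+1$ given by

$$
A=\begin{pmatrix}
-b_0&1-b_1&&&\\
1&0&1&&\\
&\ddots&\ddots&\ddots&\\
&&1&0&1\\
&&&1-c_{-1}&-c_0
\end{pmatrix}.\tag{1.1}
$$

Write $\alpha(A)$ for the largest real part of an eigenvalue. The diffusive chain $\dot u=(A-2I)u$ then decays at the asymptotic rate $2-\alpha(A)$.

Veerman, Hammond and Baldivieso [16] described the spectrum of $A$ for fixed boundary conditions and large $n$. They found up to four *special* eigenvalues that respond strongly to the boundary, and gave examples in which one of them slows down or destabilizes the dynamics. We ask the opposite question: *which boundary conditions make $\alpha(A)$ as small as possible?*

If $b_1\le1$ and $c_{-1}\le1$, then $A$ has the spectrum of a symmetric matrix with the same interior block. Cauchy interlacing then gives $\alpha(A)\ge2\cos(\pi/n)$, which is the value for Dirichlet conditions. We will see that couplings of the other sign do better. For large $n$ they can multiply the decay rate by a factor of about $3.68$, and no more. The optimal parameters depend on $n$, so asymptotics for fixed boundary conditions do not detect them. We determine them for every $n\ge5$, and we find the minimum for longer boundary layers as well. Throughout, the boundary conditions are real and do not couple the two ends.

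Spectra of such matrices with prescribed boundary entries are studied in [5, 15, 16]. Eigenvalues of multiplicity two and three caused by defects at the ends are located in [1]. Minimizing $\alpha$ over a family is a nonconvex, nonsmooth problem whose solutions tend to have multiple eigenvalues [3], and for one such configuration Henrion and Overton [6] proved local optimality. For delay equations, roots of maximal multiplicity are known to be rightmost [11].

The closest global result that we know is that of Blondel, Gürbüzbalaban, Megretski and Overton [2], who extended work of R. Chen. They solve the problem for monic polynomials subject to *one* affine constraint. The characteristic polynomials of (1.1) are subject to $n-3$ constraints. For parabolic equations, finite-dimensional boundary controllers are known to stabilize when their order is large enough [10, 12]. For the controllers of Section 7 we obtain the exact threshold for every order.

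Our tools are classical. They are Wronskians of orthogonal polynomials [7], quadrature at the zeros of quasi-orthogonal polynomials [14], definitizing polynomials [9], and the sign test for stable polynomials that also underlies [2]. The new step is the moment inequality of Proposition 3.5, which makes these tools give a sharp bound.

Section 2 identifies the possible characteristic polynomials. In Section 3 we construct the candidate for the optimum, and in Section 4 we prove an inequality that all its competitors satisfy. The main theorem follows in Section 5. Section 6 gives the asymptotics, with one proof deferred to Appendix 1. Section 7 treats the advection-diffusion and heat equations.

## 2. The Characteristic Polynomial

Fix integers $k_1,k_2\ge0$ with $\ell=k_1+k_2\ge1$, and let $n\ge\ell+3$. Set
$$N=n-1+\ell\qquad\text{and}\qquad m=n-1-\ell\ge2 .$$
Let $T$ be the matrix of size $n-1$ with ones on the sub- and superdiagonal and zeros elsewhere.

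**Definition 2.1.** *Let $\mathcal A$ be the set of matrices of size $N$ of the form*
$$
A=\begin{pmatrix}B_1&v_1e_1^T&0\\ e_1w_1^T&T&e_{n-1}w_2^T\\0&v_2e_{n-1}^T&B_2\end{pmatrix},
\qquad B_i\in\mathbb R^{k_i\times k_i},\quad v_i,w_i\in\mathbb R^{k_i}.
$$

The matrices (1.1) are those with $k_1=k_2=1$ and $w_1=w_2=1$.

We normalize the Chebyshev polynomials by $(z^{-1}-z)\,U_j(z+z^{-1})=z^{-j-1}-z^{j+1}$. They are monic, and orthonormal for $d\mu=\frac1{2\pi}\sqrt{4-x^2}\,dx$ on $[-2,2]$. Let $\mathcal P_j$ denote the real polynomials of degree at most $j$. Recall that a nonzero real polynomial orthogonal to $\mathcal P_{j-1}$ changes sign at least $j$ times in $(-2,2)$.

**Definition 2.2.** *Let $\mathcal Q$ be the set of real monic polynomials of degree $N$ that are orthogonal to $\mathcal P_{m-1}$. These are the polynomials*
$$q=\sum_{j=0}^{2\ell}p_jU_{N-j},\qquad p_0=1,\quad p_j\in\mathbb R .$$
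*We call $p(z)=\sum p_jz^j$ the auxiliary polynomial of $q$, and write $\alpha(q)$ for the largest real part of a zero of $q$.*

The two polynomials are related by
$$(z^{-1}-z)\,q(z+z^{-1})=z^{-N-1}p(z)-z^{N+1}p(z^{-1}).\tag{2.1}$$

**Proposition 2.3.** *The characteristic polynomials of the matrices in $\mathcal A$ are exactly the elements of $\mathcal Q$.*

**Proof:** Put $\chi_i(x)=\det(xI-B_i)$ and $\psi_i(x)=\chi_i(x)\,w_i^T(xI-B_i)^{-1}v_i$. Companion matrices show that every real monic $\chi_i$ of degree $k_i$ occurs, together with every $\psi_i\in\mathcal P_{k_i-1}$. Taking Schur complements gives
$$\det(xI-A)=\chi_1\chi_2U_{n-1}-(\psi_1\chi_2+\chi_1\psi_2)U_{n-2}+\psi_1\psi_2U_{n-3}.$$
This polynomial satisfies (2.1) with $p=p^{(1)}p^{(2)}$, where
$$p^{(i)}(z)=z^{k_i}\big(\chi_i(z+z^{-1})-z\,\psi_i(z+z^{-1})\big).$$
Each $p^{(i)}$ lies in $\mathcal P_{2k_i}$ and has constant term 1. The affine map $(\chi_i,\psi_i)\mapsto p^{(i)}$ is injective, as one sees by replacing $z$ with $z^{-1}$. Counting dimensions, we find that every such $p^{(i)}$ occurs. Finally, every $p\in\mathcal P_{2\ell}$ with $p(0)=1$ is a product of $\ell$ real factors of degree at most two, so it has the form $p^{(1)}p^{(2)}$. ∎

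**Remark:** For the matrices (1.1) this gives the auxiliary polynomial of [16],
$$p(z)=(1+b_0z+b_1z^2)(1+c_0z+c_{-1}z^2).\tag{2.2}$$

## 3. A Root of High Multiplicity

For real $b$, consider the symmetric form
$$J_b(f,g)=\int(x-b)^{2\ell+1}fg\,d\mu,\qquad f,g\in\mathcal P_{m-1}.$$
Its largest eigenvalue is continuous and strictly decreasing in $b$. It is positive at $b=-2$ and negative at $b=2$.

**Definition 3.1.** *Let $a=a_{n,\ell}\in(-2,2)$ be the value of $b$ at which this eigenvalue vanishes. Thus*
$$a\le b\quad\Longleftrightarrow\quad J_b(f,f)\le0\ \text{ for all }f\in\mathcal P_{m-1}.\tag{3.1}$$
*Let $r$ be a monic polynomial in the kernel of $J_a$, and set $q_*=(x-a)^{2\ell+1}r$.*

**Lemma 3.2.** *The number $a$ is the largest real zero of the Wronskian of $U_m,\dots,U_N$. The polynomial $r$ has $m-1$ simple zeros, all in $(-2,a)$. In particular, $q_*\in\mathcal Q$ and $\alpha(q_*)=a$.*

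**Proof:** The Wronskian vanishes at $b$ exactly when some nonzero combination of $U_m,\dots,U_N$ is divisible by $(x-b)^{2\ell+1}$. This says that $J_b$ is degenerate, which is true for $b=a$ and false for $b>a$.

Since $q_*$ is orthogonal to $\mathcal P_{m-1}$, it changes sign at least $m$ times in $(-2,2)$. So $r$ has $m-1$ simple zeros there. Let $x_j$ be one of them and put $f=r/(x-x_j)$. Then $(x-a)f=r+(x_j-a)f$, and hence
$$0<\int(x-a)^{2\ell+2}f^2\,d\mu=(x_j-a)\,J_a(f,f).$$
As $J_a(f,f)\le0$, we get $x_j<a$. ∎

In the rest of this section, $p$ is the auxiliary polynomial of $q_*$. Put $x=2\cos t$ and, for real $t$, separate real and imaginary parts in
$$E(t)=e^{i(N+1)t}p(e^{-it})=C(t)+iS(t).$$
By (2.1), $S(t)=q_*(x)\sin t$.

**Lemma 3.3.** *We have $p_{2\ell}>0$ and*
$$CS'-SC'=n\,p_{2\ell}\,(x-a)^{2\ell}.\tag{3.2}$$

**Proof:** Since $U_m-(x-a)r\in\mathcal P_{m-1}$,
$$p_{2\ell}=\int q_*U_m\,d\mu=\int(x-a)^{2\ell+2}r^2\,d\mu>0 .$$
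The left side of (3.2) equals $\sum_{j,k}p_jp_k(N+1-j)\cos((j-k)t)$. This is a polynomial in $x$ of degree $2\ell$ with leading coefficient $np_{2\ell}$. It vanishes to order $2\ell$ at $x=a$, because $S$ vanishes there to order $2\ell+1$. ∎

Write the zeros of $r$ as $a-d_j$, and put $\delta=2-a$ and $\delta'=2+a$. Thus $0<d_j<\delta'$. The next lemma says that the multiple root is closer to the end of the interval than to any other root.

**Lemma 3.4.** *For every $j$ we have $d_j>\delta$.*

**Proof:** For $0<t<\pi$, equation (3.2) gives
$$\frac{d}{dx}\,\frac CS=\frac{4np_{2\ell}}{(x-a)^{2\ell+2}\,r(x)^2\,(4-x^2)^{3/2}} .$$
Since $C/S$ is meromorphic near $x=a$, the right side has residue zero there. Substituting $x=a-y$, we see that the coefficient of $y^{2\ell+1}$ vanishes in
$$\prod_j\Big(1-\frac y{d_j}\Big)^{-2}\Big(1+\frac y\delta\Big)^{-3/2}\Big(1-\frac y{\delta'}\Big)^{-3/2}=\exp\sum_{k\ge1}\frac{s_k}{k}y^k,$$
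where
$$s_k=2\sum_jd_j^{-k}+\tfrac32(-1)^k\delta^{-k}+\tfrac32\,\delta'^{-k}.$$
If some $d_j\le\delta$, then every $s_k$ is positive, and so is every Taylor coefficient of the exponential. This is a contradiction. ∎

**Proposition 3.5.** *The moments $\mu_k=\int(x-a)^kr^2\,d\mu$ satisfy $\mu_k>0$ for $0\le k\le2\ell$, and $\mu_{2\ell+1}=0$.*

**Proof:** We have $\mu_{2\ell+1}=J_a(r,r)=0$, and the even moments are positive. Let $M$ be the density of $r^2d\mu$, extended by zero outside $[-2,2]$, and put $D(y)=M(a+y)-M(a-y)$. For odd $k$ we have $\mu_k=\int_0^\infty y^kD(y)\,dy$.

For $y\ge\delta$ we have $D(y)\le0$. For $0<y<\delta$, Lemma 3.4 allows the expansion
$$\log\frac{M(a+y)}{M(a-y)}=\sum_{k\text{ odd}}\frac{\epsilon_k}{k}\Big(\frac y\delta\Big)^k,\qquad
\epsilon_k=4\sum_j\Big(\frac\delta{d_j}\Big)^k+\Big(\frac\delta{\delta'}\Big)^k-1 .$$
By the same lemma, $\epsilon_k$ decreases strictly to $-1$. Let $k_0$ be the first odd index with $\epsilon_{k_0}\le0$. Then the series divided by $y^{k_0}$ is strictly decreasing on $(0,\delta)$. So there is a $y_0\in[0,\delta]$ such that $D\ge0$ on $(0,y_0)$ and $D\le0$ on $(y_0,\infty)$.

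Since $D\not\equiv0$ and $\mu_{2\ell+1}=0$, we must have $y_0>0$. For odd $k<2\ell+1$ it follows that
$$\mu_k=\int_0^\infty y^k\Big(1-(y/y_0)^{2\ell+1-k}\Big)D(y)\,dy>0 .\qquad∎$$

## 4. Quadrature at the Eigenvalues

We now turn to an arbitrary $q\in\mathcal Q$.

**Definition 4.1.** *For a real polynomial $f$, let $L_q(f)$ be the integral with respect to $\mu$ of the remainder of $f$ on division by $q$.*

The number $L_q(f)$ depends continuously on $q$ and vanishes if $q$ divides $f$. Since $q$ is orthogonal to $\mathcal P_{m-1}$,
$$L_q(f)=\int f\,d\mu\qquad\text{if }\deg f\le N+m-1=2n-3.\tag{4.1}$$

The next statement is a finite-dimensional instance of the existence of definitizing polynomials in a Pontryagin space [9]. We prove it directly.

**Proposition 4.2.** *There is a real monic polynomial $\rho$ of degree at most $2\ell$, all of whose zeros are zeros of $q$, such that*
$$L_q\big((x-\alpha(q))\,\rho f^2\big)\le0\qquad\text{for every real polynomial }f.$$

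**Proof:** Suppose first that the zeros of $q$ are simple. Lagrange interpolation gives $L_q(f)=\sum\omega_\lambda f(\lambda)$, where $\lambda$ runs over the zeros and $\omega_{\bar\lambda}=\overline{\omega_\lambda}$. Let $\Lambda_+$ be the set of real zeros with $\omega_\lambda>0$, let $\Lambda_-$ be the set of the other real zeros, and let $\Lambda_c$ be the set of zeros in the upper half plane.

We claim that $|\Lambda_+|+|\Lambda_c|\ge n-1$. If not, some nonzero $f\in\mathcal P_{n-2}$ satisfies the real linear conditions
$$f(\lambda)=0\ \ (\lambda\in\Lambda_+),\qquad\operatorname{Re}\big(\sqrt{\omega_\lambda}\,f(\lambda)\big)=0\ \ (\lambda\in\Lambda_c).$$
Then every term of $L_q(f^2)$ is at most zero, which contradicts (4.1).

Since $|\Lambda_+|+|\Lambda_-|+2|\Lambda_c|=n-1+\ell$, the claim gives $|\Lambda_-|+|\Lambda_c|\le\ell$. Take
$$\rho(x)=\prod_{\lambda\in\Lambda_-\cup\Lambda_c}(x-\lambda)(x-\bar\lambda).$$
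This polynomial is nonnegative on $\mathbb R$, and so
$$L_q\big((x-\alpha(q))\rho f^2\big)=\sum_{\lambda\in\Lambda_+}\omega_\lambda(\lambda-\alpha(q))\rho(\lambda)f(\lambda)^2\le0 .$$

Polynomials with simple zeros are dense in the affine space $\mathcal Q$, since the discriminant does not vanish at $U_N$. Approximate a general $q$ by such polynomials. Along a subsequence, the corresponding $\rho$ have constant degree and their zeros converge to zeros of $q$. The inequality passes to the limit. ∎

## 5. The Leading Eigenvalue of $A$

Propositions 3.5 and 4.2 together give the main result.

**Theorem 5.1.** *Let $\ell\ge1$ and $n\ge\ell+3$. Then*
$$\min_{A\in\mathcal A}\alpha(A)=a_{n,\ell},$$
*the largest real zero of the Wronskian of $U_{n-1-\ell},\dots,U_{n-1+\ell}$. The minimum is attained exactly when the characteristic polynomial is $q_*$. In that case the spectrum is real, the leading eigenvalue has algebraic multiplicity $2\ell+1$, and the other eigenvalues are simple.*

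**Proof:** By Proposition 2.3 and Lemma 3.2, it suffices to show that $q\in\mathcal Q$ and $\alpha(q)\le a$ imply $q=q_*$.

Let $\rho$ be as in Proposition 4.2. The real monic polynomial $(x-\alpha(q))\rho$ has all its zeros in $\operatorname{Re}x\le a$. Factoring it into real linear and quadratic terms shows that
$$(x-\alpha(q))\rho=\sum_{k=0}^{2\ell+1}g_k(x-a)^k\qquad\text{with all }g_k\ge0 .$$
Its product with $r^2$ has degree at most $2n-3$. So (4.1) and Proposition 4.2 give
$$\sum_kg_k\mu_k=L_q\big((x-\alpha(q))\rho r^2\big)\le0 .$$
By Proposition 3.5, $g_0=\dots=g_{2\ell}=0$. Hence $(x-\alpha(q))\rho=(x-a)^{2\ell+1}$.

The quadratic form $f\mapsto L_q((x-a)^{2\ell+1}f^2)$ is therefore negative semidefinite, and it vanishes at $r$. By the Cauchy–Schwarz inequality, $L_q(q_*f)=0$ for all $f$. Also $L_q(qf)=0$ for all $f$. So $L_q(ef)=0$ for all $f$, where $e=\gcd(q,q_*)$.

If $\deg e<N$, then (4.1) shows that $e$ is orthogonal to $\mathcal P_m$, and so $e$ has at least $m+1$ distinct zeros. But $q_*$ has only $m$. Thus $\deg e=N$ and $q=q_*$. ∎

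**Remark:** The minimum does not depend on how the $\ell$ boundary variables are divided between the two ends.

To recover the boundary conditions we need to factor the auxiliary polynomial.

**Proposition 5.2.** *The auxiliary polynomial $p$ of $q_*$ has $2\ell$ simple zeros. All of them lie inside the unit circle, and none is real.*

**Proof:** The degree is $2\ell$ by Lemma 3.3. Suppose that $e^{-it_0}$, with $t_0\in\mathbb C$, is a zero of $p$ that is multiple or lies on the unit circle. Then $E(t_0)=0$, and either $E'(t_0)=0$ or $S(t_0)=0$. The left side of (3.2) equals $ES'-SE'$, so it vanishes at $t_0$, and therefore $2\cos t_0=a$. But then $ES'-SE'$ vanishes at $t_0$ to order at least $2\ell+1$, which contradicts (3.2).

For real $t$, equation (3.2) now shows that $\arg E(t)$ is strictly increasing. Since $S$ has $2m+2$ distinct zeros in $[0,2\pi)$, the winding number of $E$ is $m+1$. It also equals $N+1-Q$, where $Q$ is the number of zeros of $p$ inside the circle. Hence $Q=2\ell$.

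By (2.1), $H(z)=z^{2N+2}p(z^{-1})-p(z)$ has no zeros in $(-1,1)$. It is negative there, because $H(0)=-1$. The polynomial $z^{2\ell}p(z^{-1})$ has no zeros in the unit disc and equals $p_{2\ell}>0$ at the origin. So $p(z)>z^{2n}\cdot z^{2\ell}p(z^{-1})\ge0$ on $(-1,1)$. ∎

**Corollary 5.3.** *Let $n\ge5$. Among the real matrices (1.1), the minimum of $\alpha(A)$ is $a_{n,2}$, and exactly two matrices attain it. They differ by the exchange of $(b_0,b_1)$ with $(c_0,c_{-1})$. Both have $b_1>1$ and $c_{-1}>1$, and their leading eigenvalue forms one Jordan block of size five.*

**Proof:** By Proposition 5.2, $p$ has two distinct conjugate pairs of zeros. So it has exactly two real factorizations of the form (2.2). The zeros are inside the circle, which gives $b_1,c_{-1}>1$. The subdiagonal entries of $A$ are then nonzero, so every eigenspace has dimension one. ∎

**Remark:** The problem is symmetric under reflection of the chain, but an optimal matrix never has the same boundary condition at both ends. Also $Q=4$, so if these boundary conditions are kept fixed while $n$ grows, they produce all four special eigenvalues of [16].

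## 6. The Optimum for Large $n$

**Definition 6.1.** *Put $\phi_{2k}(\theta)=\theta^{2k}\sin\theta$ and $\phi_{2k+1}(\theta)=\theta^{2k+1}\cos\theta$. Let $V$ be the real span of $\phi_0,\dots,\phi_{2\ell}$, and let $W_\ell$ be their Wronskian.*

The elements of $V$ are the odd entire functions
$$S_P(\theta)=\frac{P(i\theta)e^{i\theta}-P(-i\theta)e^{-i\theta}}{2i},\qquad P\in\mathcal P_{2\ell}.$$

**Lemma 6.2.** *If $P\ne0$ and $\deg P<2j$, then $S_P$ has no positive zero of order $2j$ or more. The positive zeros of $W_\ell$ are simple.*

**Proof:** If $\theta_0$ were such a zero of $S_P$, then $P(i\theta)e^{i\theta}S_P(\theta)(\theta^2-\theta_0^2)^{-2j}$ would be entire and $O(|\theta|^{-2})$ in the upper half plane. Its integral over $\mathbb R$ would vanish. But the imaginary part of that integral is $\int S_P^2(\theta^2-\theta_0^2)^{-2j}d\theta>0$.

Now let $\nu_0<\dots<\nu_{2\ell}$ be the orders to which nonzero elements of $V$ vanish at a given positive point. The order of $W_\ell$ there is $\sum(\nu_i-i)$. The case $j=\ell+1$ gives $\nu_{2\ell}\le2\ell+1$. Every two-dimensional subspace of $V$ contains a nonzero $S_P$ with $\deg P<2\ell$, so the case $j=\ell$ gives $\nu_{2\ell-1}=2\ell-1$. The sum is therefore at most 1. ∎

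**Theorem 6.3.** *The function $W_\ell$ has a smallest positive zero $\kappa_\ell$. For fixed $\ell$,*
$$a_{n,\ell}=2-\kappa_\ell^2\,n^{-2}+O(n^{-4}).$$

**Proof:** Substitute $x=2\cos(\theta/n)$ and multiply by $\sin(\theta/n)$. The span of $U_m,\dots,U_N$ becomes the span of $\sin(\theta+j\theta/n)$, $|j|\le\ell$. It has the basis
$$\Big(2n\sin\frac\theta{2n}\Big)^{2k}\sin\theta\quad(0\le k\le\ell),\qquad
\Big(2n\sin\frac\theta{2n}\Big)^{2k}\,n\sin\frac\theta n\,\cos\theta\quad(0\le k<\ell).$$
These functions equal $\phi_j+O(n^{-2})$ locally uniformly in $\mathbb C$. So their Wronskian is $W^{(n)}=W_\ell+O(n^{-2})$.

Write $a_{n,\ell}=2\cos(\theta_n/n)$ with $0<\theta_n<n\pi$. By Lemma 3.2, $\theta_n$ is the smallest positive zero both of $W^{(n)}$ and of $S_n(\theta)=\sin(\theta/n)\,q_*(2\cos(\theta/n))$. Applying Theorem 5.1 to the matrix with $B_i=0$ and $v_i=0$ gives $\theta_n\ge\pi$.

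Every subsequence of the $S_n$, after normalization, has a further subsequence that converges locally uniformly to some $S_P\ne0$. This limit changes sign on $(0,\infty)$, because the argument of $P(i\theta)e^{i\theta}$ tends to infinity. Hence $\theta_n$ is bounded, and its limit points are positive zeros of $W_\ell$. As $W_\ell$ is a nonzero entire function, $\kappa_\ell$ exists.

This zero is simple by Lemma 6.2. So for large $n$, $W^{(n)}$ has exactly one zero near it, which is real and equals $\kappa_\ell+O(n^{-2})$. That zero must be $\theta_n$. ∎

With $s=\sin\theta$ and $c=\cos\theta$, and up to constant factors,
$$
\begin{aligned}
W_1&=2\theta^2c-\theta s-cs^2,\\
W_2&=16\theta^6s+24\theta^5c-12\theta^4s(3+2c^2)+36\theta^3c(s^2-c^2)\\
&\qquad+9\theta^2s(8c^2-1)-18\theta cs^2-9c^2s^3 .
\end{aligned}
$$
Numerically, $\kappa_1\approx4.602$ and $\kappa_2\approx6.023$, so that $\kappa_1^2\approx21.17$ and $\kappa_2^2\approx36.28$.

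We can also let $\ell$ grow with $n$. For $0\le\gamma<1$ and $1<\tau<1/\gamma$, put
$$\Phi_\gamma(\tau)=\gamma^{-1}\operatorname{artanh}(\gamma\tau)-\operatorname{artanh}(1/\tau),$$
where the first term is read as $\tau$ if $\gamma=0$. This function increases from $-\infty$ to $\infty$. Let $\tau_\gamma$ be its zero.

**Theorem 6.4.** *If $\ell\to\infty$ and $\ell/n\to\gamma\in[0,1)$, then*
$$\frac{n^2}{\ell^2}\,(2-a_{n,\ell})\longrightarrow\frac{4(\tau_\gamma^2-1)}{1-\gamma^2}.$$
*Moreover,*
$$\lim_{\ell\to\infty}\frac{\kappa_\ell}{2\ell}=\sqrt{\tau_0^2-1}=0.6627\ldots,\qquad\text{where }\ \tau_0\tanh\tau_0=1 .$$

The last constant is the Laplace limit from the theory of Kepler's equation. The proof is in Appendix 1.

## 7. Applications

The results below concern asymptotic decay rates. The optima have a multiple eigenvalue, so they are sensitive to perturbation (compare [6]).

### The Advection-Diffusion Equation

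As in [16], discretize $\partial_tu=\partial_y^2u+2K\partial_yu$ on $[0,1]$ by
$$\dot u_j=n^2\Big[\Big(1-\frac Kn\Big)u_{j-1}-2u_j+\Big(1+\frac Kn\Big)u_{j+1}\Big],\qquad1\le j\le n-1 .$$
With Dirichlet conditions the leading eigenvalue is $-K^2-\pi^2+O(n^{-2})$. We close the system instead with variables $\zeta_i\in\mathbb R^{k_i}$ and arbitrary real coefficients:
$$u_0=w_1^T\zeta_1,\quad\dot\zeta_1=B_1\zeta_1+v_1u_1,\qquad u_n=w_2^T\zeta_2,\quad\dot\zeta_2=B_2\zeta_2+v_2u_{n-1}.$$

**Corollary 7.1.** *Fix $\ell\ge1$ and a real $K$. For $n>|K|$ and $n\ge\ell+3$, the smallest possible real part of the leading eigenvalue is*
$$n^2\Big(\sqrt{1-K^2/n^2}\;a_{n,\ell}-2\Big)=-K^2-\kappa_\ell^2+O(n^{-2}).$$

**Proof:** A diagonal conjugation symmetrizes the interior rows (see [16], Appendix 1). It turns the matrices of these systems into exactly the matrices $n^2(\sqrt{1-K^2/n^2}\,A-2I)$ with $A\in\mathcal A$. Now apply Theorems 5.1 and 6.3. ∎

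### Dynamic Boundary Conditions for the Heat Equation

Consider $\partial_tu=\partial_y^2u$ on $[0,1]$ with $\zeta_i\in\mathbb R^{k_i}$, real coefficients, and
$$
\begin{aligned}
u(0,t)&=w_1^T\zeta_1,&\dot\zeta_1&=B_1\zeta_1+v_1\,\partial_yu(0,t),\\
u(1,t)&=w_2^T\zeta_2,&\dot\zeta_2&=B_2\zeta_2-v_2\,\partial_yu(1,t).
\end{aligned}\tag{7.1}
$$

**Theorem 7.2.** *Let $k_1+k_2=\ell\ge1$. Every system (7.1) has an eigenvalue with real part at least $-\kappa_\ell^2$. For a suitable choice of coefficients, all eigenvalues are real and at most $-\kappa_\ell^2$.*

**Proof:** Define $\chi_i$ and $\psi_i$ as in Proposition 2.3. Separating variables and taking Schur complements shows that the eigenvalues are the zeros of the entire function $F$ given by
$$F(\sigma^2)=\frac{P(\sigma)e^\sigma-P(-\sigma)e^{-\sigma}}{2\sigma},\qquad P(\sigma)=\prod_{i=1,2}\big(\chi_i(\sigma^2)+\sigma\psi_i(\sigma^2)\big).$$
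Here $P$ ranges over all real monic polynomials of degree $2\ell$.

We begin with the second statement. Let $S_P$ be a limit of normalized functions $S_n$, as in Theorem 6.3. By Lemma 3.2 and Hurwitz's theorem, its zeros are real, and its only zero in $(-\kappa_\ell,\kappa_\ell)$ is a simple one at the origin. It vanishes at $\kappa_\ell$ to order at least $2\ell+1$, so $\deg P=2\ell$ by Lemma 6.2. Scale $P$ to be monic. Then $F(-\theta^2)=S_P(\theta)/\theta$ has the required zeros.

For the first statement, let $P$ be given and let $n$ be large. Put
$$z=\frac{2n-\sigma}{2n+\sigma},\qquad x=z+z^{-1}=2+\frac{4\sigma^2}{4n^2-\sigma^2}.$$
Then $(1+z)^{2\ell}P(\sigma)/P(2n)$, as a polynomial in $z$, is the auxiliary polynomial of some $q_n\in\mathcal Q$. By (2.1),
$$(z^{-1}-z)\,q_n(x)=\frac{(x+2)^\ell}{P(2n)}\big(z^{-n}P(\sigma)-z^nP(-\sigma)\big).$$
By Theorem 5.1, $q_n$ has a zero $x_n$ with $\operatorname{Re}x_n\ge a_{n,\ell}$. Let $\sigma_n$ be a corresponding value of $\sigma$ with $X=\operatorname{Re}\sigma_n\ge0$.

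We claim that $\sigma_n$ is bounded. If $X=0$, then $x_n\in[a_{n,\ell},2]$ and Theorem 6.3 gives a bound. Suppose that $X>0$ and that $|\sigma_n|$ is large. The difference $|P(-\sigma)|^2-|P(\sigma)|^2$ is a polynomial in $\operatorname{Re}\sigma$ and $\operatorname{Im}\sigma$ of degree less than $4\ell$, and it is odd in $\operatorname{Re}\sigma$. So, with $c$ depending only on $P$,
$$1+\frac{cX}{|\sigma_n|^2}\ \ge\ \Big|\frac{P(-\sigma_n)}{P(\sigma_n)}\Big|^2=\Big(1+\frac{8nX}{|2n-\sigma_n|^2}\Big)^{2n}\ \ge\ 1+\frac{16n^2X}{4n^2+|\sigma_n|^2}.$$
This gives $16\le c\,(4|\sigma_n|^{-2}+n^{-2})$, which proves the claim.

The functions $(z^{-n}P(\sigma)-z^nP(-\sigma))/(2\sigma)$ vanish at $\sigma_n$ and converge locally uniformly to $F(\sigma^2)$. A limit point $\sigma$ of the $\sigma_n$ therefore gives an eigenvalue $\sigma^2$. It satisfies $\operatorname{Re}\sigma^2\ge\lim n^2(a_{n,\ell}-2)=-\kappa_\ell^2$. ∎

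By a shift, conditions of the form (7.1) can place all eigenvalues of $\partial_tu=\partial_y^2u+Ru$ in the open left half plane if and only if $R<\kappa_\ell^2$. For the heat equation with $k_1=k_2=1$, factoring the optimal $P$ numerically gives, to three digits,
$$\partial_tu=-3.06\,\partial_yu-50.1\,u\quad\text{at }y=0,\qquad\partial_tu=3.08\,\partial_yu-28.8\,u\quad\text{at }y=1 .$$

Section 4 uses that $q$ is real, and we do not know whether complex boundary conditions can do better. Conditions that couple the two ends are not covered either.

## 8. Appendix 1: Many Boundary Variables

We prove Theorem 6.4 from the criterion (3.1). We use a Green function for one bound and Jacobi polynomials for the other, as in the theory of incomplete polynomials [8, 13]. The estimates must hold however large $n/\ell$ is.

Fix $\tau\in(1,1/\gamma)$ and put
$$\xi=\frac{\tau^2-1}{1-\gamma^2\tau^2},\qquad h=\xi\,\frac{\ell^2}{n^2},\qquad b=2\,\frac{1-h}{1+h}.$$
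Then $(n/\ell)^2(2-b)\to4(\tau^2-1)/(1-\gamma^2)$. Substitute $x=b-(b+2)\eta$ and regard $f\in\mathcal P_{m-1}$ as a polynomial in $\eta$. Then $J_b(f,f)$ is a positive multiple of $I_+-I_-$, where
$$
\begin{aligned}
I_+&=\int_0^hs^{2\ell+1}f(-s)^2\sqrt{(1+s)(h-s)}\,ds,\\
I_-&=\int_0^1\eta^{2\ell+1}f(\eta)^2\sqrt{(1-\eta)(h+\eta)}\,d\eta .
\end{aligned}
$$

For an integer $0<j<n$, set $\beta=j/n$. For $\eta\notin[\beta^2,1]$ define
$$\Psi_j(\eta)=\Big(\frac{1+u}{1-u}\Big)^n\Big(\frac{u-\beta}{u+\beta}\Big)^j,\qquad u=\sqrt{\frac{\beta^2-\eta}{1-\eta}},\quad\operatorname{Re}u>0 .$$
This function is analytic, with boundary values of modulus one on the cut. Its only zero is one of order $j$ at the origin, and it has a pole of order $n$ at infinity. For $s>0$, $\Psi_j(-s)$ is positive and increasing. If $j=\ell+O(1)$, then $(n/\ell)\,u(-h)\to\tau$, and so
$$\frac1{2\ell}\log\Psi_j(-h)\longrightarrow\Phi_\gamma(\tau).\tag{8.1}$$

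**Lemma 8.1.** *If $\tau<\tau_\gamma$, then $a_{n,\ell}\le b$ for large $\ell$.*

**Proof:** Take $j=\ell$ and any $f\in\mathcal P_{m-1}$. The function $Y=\eta^{2\ell}(1-\eta)f^2/\Psi_\ell^2$ is bounded and analytic off the cut, and it vanishes at infinity. For $s>0$, Cauchy's formula gives
$$|Y(-s)|\le\frac1\pi\int_{\beta^2}^1\eta^{2\ell-1}(1-\eta)f(\eta)^2\,d\eta\le\beta^{-5}I_- .$$
Hence
$$I_+\le h^{3/2}\int_0^h|Y(-s)|\,\Psi_\ell(-s)^2\,ds\le\xi^{5/2}\,\Psi_\ell(-h)^2\,I_- .$$
By (8.1), the factor in front of $I_-$ tends to zero. Now apply (3.1). ∎

**Lemma 8.2.** *If $\tau>\tau_\gamma$, then $a_{n,\ell}>b$ for large $\ell$.*

**Proof:** Take $j=\ell+2$ and the Jacobi polynomial $f(\eta)=P_{n-j}^{(2j,0)}(1-2\eta)$, which has degree $m-1$. We use three standard facts ([17], §§3.3, 4.3 and 7.21). The zeros of $f$ are positive, so $|f(\eta)|\le f(-\eta)$ for $\eta\ge0$. We have $|\eta^jf(\eta)|\le1$ on $[0,1]$. Finally,
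$$G(s):=s^jf(-s)=\sum_i\binom{n+j}{n-j-i}\binom{n-j}{i}s^{j+i}(1+s)^{n-j-i}.$$

Insert $s=(u^2-\beta^2)/(1-u^2)$ and $1+s=(1-\beta^2)/(1-u^2)$, where $u=u(-s)$. Comparing term by term gives
$$G(s)=\Psi_j(-s)\,\Pr(Z=n-j),$$
where $Z$ is the sum of two independent binomial variables with parameters
$$\Big(n+j,\ \frac{1-\beta}{1+u}\Big)\qquad\text{and}\qquad\Big(n-j,\ \frac{u-\beta}{1+u}\Big).$$
The mean of $Z$ is $n-j$. Its variance is at most $5nu$, which is $O(\ell)$ for $s\le h$. When a sum of independent Bernoulli variables has an integer mean, that mean is a most probable value [4]. So Chebyshev's inequality gives $\Pr(Z=n-j)\ge c\,\ell^{-1/2}$ for some $c>0$.

Fix $\vartheta\in(\frac12,1)$ close enough to 1. Then (8.1), applied with $\vartheta\xi$ in place of $\xi$, shows that $G(\vartheta h)\to\infty$. Since $2\ell+1=2j-3$ and $G$ is increasing,
$$I_+\ge\int_{\vartheta h}^hs^{-3}G(s)^2\sqrt{h-s}\,ds\ge\tfrac23(1-\vartheta)^{3/2}\,h^{-3/2}\,G(\vartheta h)^2 .$$
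In $I_-$ we use $|\eta^jf|\le1$ for $\eta\ge h/2$, and $|f(\eta)|\le f(-h/2)$ for $\eta\le h/2$. With an absolute constant $c'$, this gives
$$I_-\le c'h^{-3/2}\big(1+G(h/2)^2\big)\le c'h^{-3/2}\big(1+(2\vartheta)^{-2j}G(\vartheta h)^2\big).$$
Thus $I_+>I_-$ for large $\ell$, and (3.1) applies. ∎

**Proof of Theorem 6.4:** The first statement follows from Lemmas 8.1 and 8.2 on letting $\tau$ tend to $\tau_\gamma$. For the second, use Theorem 6.3 to choose $n=n(\ell)\ge\ell^2+3$ so large that $|n^2(2-a_{n,\ell})-\kappa_\ell^2|\le1$. Then apply the first statement with $\gamma=0$. ∎

## References

[1] J. L. Barnett, *Locality and exceptional points in pseudo-Hermitian physics*, arXiv:2306.04044.

[2] V. D. Blondel, M. Gürbüzbalaban, A. Megretski, M. L. Overton, *Explicit solutions for root optimization of a polynomial family with one affine constraint*, IEEE Trans. Automat. Control 57 (2012), 3078–3089.

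[3] J. V. Burke, A. S. Lewis, M. L. Overton, *Optimizing matrix stability*, Proc. Amer. Math. Soc. 129 (2001), 1635–1642.

[4] J. N. Darroch, *On the distribution of the number of successes in independent trials*, Ann. Math. Statist. 35 (1964), 1317–1321.

[5] S. M. Grudsky, E. A. Maximenko, A. Soto-González, *Eigenvalues of tridiagonal Hermitian Toeplitz matrices with perturbations in the off-diagonal corners*, arXiv:2009.01401.

[6] D. Henrion, M. L. Overton, *Maximizing the closed loop asymptotic decay rate for the two-mass-spring control problem*, arXiv:math/0603681.

[7] S. Karlin, G. Szegő, *On certain determinants whose elements are orthogonal polynomials*, J. Analyse Math. 8 (1960/61), 1–157.

[8] J. H. B. Kemperman, G. G. Lorentz, *Bounds for polynomials with applications*, Indag. Math. 41 (1979), 13–26.

[9] H. Langer, *Spectral functions of definitizable operators in Krein spaces*, Lecture Notes in Math. 948, Springer, 1982, 1–46.

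[10] H. Lhachemi, C. Prieur, *Finite-dimensional observer-based boundary stabilization of reaction-diffusion equations with either a Dirichlet or Neumann boundary measurement*, Automatica 135 (2022).

[11] G. Mazanti, I. Boussaada, S.-I. Niculescu, *Multiplicity-induced-dominancy for delay-differential equations of retarded type*, J. Differential Equations 286 (2021), 84–118.

[12] V. Natarajan, L. Paunonen, *Reduced-order control of parabolic systems with unbounded input and output operators*, arXiv:2612.43405.

[13] E. B. Saff, R. S. Varga, *The sharpness of Lorentz's theorem on incomplete polynomials*, Trans. Amer. Math. Soc. 249 (1979), 163–186.

[14] J. Shohat, *On mechanical quadratures, in particular, with positive coefficients*, Trans. Amer. Math. Soc. 42 (1937), 461–496.

[15] J. J. P. Veerman, D. K. Hammond, *Tridiagonal matrices and boundary conditions*, arXiv:1408.1145.

[16] J. J. P. Veerman, D. K. Hammond, P. E. Baldivieso, *Spectra of tridiagonal matrices*, arXiv:1801.04977.

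[17] G. Szegő, *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc., 1975.
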